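# Relaxation systems and the energy of their nonlinear realizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The energy stored in a linear RC circuit is determined by its Hankel operator. We ask whether this remains true when only the port behaviour is known to be linear, and the capacitors and resistors are cyclic monotone but possibly nonlinear. It remains true if either the capacitors or the resistors are linear. Otherwise it fails for every relaxation system with more states than ports: one extra state suffices to store, to any accuracy, the average of Willems' storage and any other storage function. For a dense set of inputs, the possible energies fill the interval allowed by passivity, contracted by one half towards Willems' storage. No other energies occur if and only if the controllability index is at most two.

## I. Introduction

A passive system generally has many storage functions, and measurements at its ports do not reveal which is the physical energy. Relaxation systems, the port behaviours of linear RC circuits, are the classical exception. Willems [1] showed that all their passive, internally reciprocal linear realizations store the same energy $V$. The corresponding fact for springs and dashpots goes back to Staverman and Schwarzl [2].

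Chaffey, van Waarde and Sepulchre [3] identified $V$ as the convex potential of the Hankel operator. They called it an intrinsic storage, and proposed cyclic monotonicity as a route to intrinsic storages for nonlinear circuits.

The uniqueness of $V$ rests on an assumption about the inside of the circuit, namely that its elements are linear. This paper removes that assumption. *If a circuit of cyclic monotone capacitors and resistors behaves, for every input, exactly like a given relaxation system, must it store the energy $V$? If not, how much can it store?*

Nonlinear reciprocal circuits were described as gradient systems by Brayton and Moser [4], and the class used here appears in van der Schaft's study of nonlinear reciprocity and relaxation [5, Eq. (39)]. The closest earlier work is that of Hung and Anderson [6], who, under additional assumptions, recover the energy of a nonlinear reciprocal network from linearizations of prescribed state equations. Externally equivalent gradient systems need not be isometric [7], although they are under observability and compatibility conditions on their connections [8]. Boyd and Chua [9] prove uniqueness results for circuits with a single nonlinearity. These works do not determine the energies compatible with a given port behaviour. Here we prescribe only that behaviour, allow any finite number of states, and require global convexity.

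Passivity confines the stored energy to $[S_a,W]$, where $S_a$ is the available storage and $W$ is the work supplied. Our main result is that nonlinear RC circuits fill the interval
$$\left[\tfrac12(V+S_a),\ \tfrac12(V+W)\right],$$
and are confined to it precisely when the controllability index is at most two. In particular, no functional of the port behaviour equals the stored energy throughout this class of circuits.

Section II fixes the definitions. Section III establishes what the ports do determine. Section IV constructs realizations whose energy differs from $V$, and Section V describes the range of energies. Section VI lists the questions left open.

## II. Preliminaries

### A. Relaxation systems and storage functions

A stable, strictly proper relaxation system has a minimal realization [1]
$$\dot x=-Ax+Bu,\qquad y=B^\top x,\qquad x(0)=0, \tag{1}$$
with $A=A^\top\succ0$, $x\in\mathbb R^n$ and $u,y\in\mathbb R^m$. Inputs are locally square integrable. We assume that no port is redundant, that is, $\operatorname{rank}B=m$. After an orthogonal change of state and a change of port variables preserving $u^\top y$, we have
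$$B=\begin{pmatrix}I\\0\end{pmatrix},\qquad x=\begin{pmatrix}y\\z\end{pmatrix},\qquad \dot z=w(x):=-A_{21}y-A_{22}z. \tag{2}$$

Define $V(x):=\frac12|x|^2$ and $p(x):=\frac12x^\top Ax$. If $\Gamma$ is the Hankel operator and $u_t$ is the reversed past input, then $V(x(t))=\frac12\langle u_t,\Gamma u_t\rangle$, the intrinsic storage of [3]. The work supplied is
$$W(t):=\int_0^t u^\top y\,d\tau=V(x(t))+2\int_0^t p(x)\,d\tau. \tag{3}$$

A *storage function* is a smooth $S\geq0$ with $S(0)=0$ and $\frac{d}{dt}S(x)\leq u^\top y$ for all states and inputs. This inequality is equivalent to
$$B^\top\nabla S(x)=B^\top x,\qquad x^\top A\nabla S(x)\geq0. \tag{4}$$
The *available storage* $S_a(x)$ is the supremum of $-\int_0^t u^\top y\,d\tau$ over all $t\geq0$ and all trajectories starting at $x$. It is a quadratic storage function [1].

### B. Nonlinear RC circuits

By Rockafellar's theorem [10], a continuous cyclic monotone map on $\mathbb R^N$ is the gradient of a convex function. We therefore describe a multiport capacitor by its energy $E$, and a multiport resistor by its co-content $P$ [11].

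**Definition 1.** An *RC circuit* $(E,P,G)$ is a system
$$\dot q=-\nabla P(v)+Gu,\qquad v=\nabla E(q),\qquad y=G^\top v,\qquad q(0)=0, \tag{5}$$
where $G\in\mathbb R^{N\times m}$, and $E,P:\mathbb R^N\to\mathbb R$ are smooth and strongly convex, with minimum zero at the origin. It is a *realization* of (1) if the two systems have the same output for every input.

Convexity of $P$ gives
$$\tfrac{d}{dt}E(q)=u^\top y-v^\top\nabla P(v)\leq u^\top y-P(v). \tag{6}$$
The right hand side is at most a constant times $|u|^2$, so solutions exist for all time.

Throughout, smooth means $C^\infty$, Lipschitz means globally Lipschitz, and $P^*$ is the convex conjugate of $P$. The positive constants $c$ and $C$ may change from line to line.

## III. What the ports determine

We first extract information from constant inputs and from impulses. Given a realization, let $\mathcal R$ be the closure of the set of pairs $(x(t),q(t))$ produced by a common input.

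**Lemma 1.** Every realization of (1) has the following properties.

1. $P^*(G\bar u)=\frac12\bar u^\top B^\top A^{-1}B\bar u$ for all $\bar u\in\mathbb R^m$.
2. For every $\alpha\in\mathbb R^m$, the map $(x,q)\mapsto(x+B\alpha,q+G\alpha)$ preserves $\mathcal R$, and leaves $P(\nabla E(q))-p(x)$ unchanged on $\mathcal R$.

*Proof.* Under the constant input $\bar u$, the strongly convex function $\Psi(v):=P(v)-\bar u^\top G^\top v$ satisfies
$$\dot\Psi=-\nabla\Psi^\top\nabla^2E\,\nabla\Psi\leq-c|\nabla\Psi|^2.$$
Hence $v$ converges to the minimizer $\nabla P^*(G\bar u)$. Equating the limiting outputs gives $G^\top\nabla P^*(G\bar u)=B^\top A^{-1}B\bar u$, and integration in $\bar u$ gives 1).

Applying the input $\alpha/\tau$ for a time $\tau\to0$ shows that the map in 2) preserves $\mathcal R$. So does the forward flow with zero input. On $\mathcal R$ we have $G^\top\nabla E(q)=B^\top x$, and differentiating along this flow gives
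$$G^\top\nabla^2E(q)\nabla P(\nabla E(q))=B^\top Ax.$$
Thus $P(\nabla E(q+G\alpha))-p(x+B\alpha)$ has zero gradient in $\alpha$. ∎

The following theorem extends Willems' uniqueness result to circuits with one nonlinear element type.

**Theorem 1.** Consider a realization of (1). If $E$ is quadratic, or $P$ is quadratic, or $n=m$, then $E(q(t))=V(x(t))$ for every input and every $t$.

*Proof.* **Quadratic $E$.** Choose coordinates in which $E=\frac12|q|^2$. We show by induction on $n$, with no rank assumption on $B$, that $q(t)=Jx(t)$ for a fixed linear isometry $J$.

Comparing $\dot y(0)$ for constant inputs gives $G^\top G=B^\top B$. If $n=0$, then $G=0$ and $q=0$. Otherwise, we discard the common kernel of $B$ and $G$, rescale the ports, and rotate both state spaces so that both matrices have the form (2). Then $q=(y,\xi)$, and
$$\dot\xi=-\nabla_\xi P(y,\xi),\qquad \nabla_yP(y,\xi)=A_{11}y+A_{12}z. \tag{7}$$

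Regard $y$ as the input of the equations for $\xi$ and $z$. Let $X$ be the set of values of $\xi$ reachable with piecewise continuous $y$. Every smooth $y$ with $y(0)=0$ is an output of (1). Such signals approximate any piecewise continuous signal boundedly and in $L_1$, with any prescribed final value. The second identity in (7) therefore holds for every reachable pair $(z,\xi)$ and *every* $y\in\mathbb R^m$. With $h(\xi):=-\nabla_yP(0,\xi)$, we obtain $h(\xi)=-A_{12}z$ and
$$P(y,\xi)=P(0,\xi)-y^\top h(\xi)+\tfrac12y^\top A_{11}y,\qquad \xi\in X. \tag{8}$$

Fix $y_0,y_1$ with midpoint $y_2$. By (8), the function
$$Q:=P(y_0,\cdot)+P(y_1,\cdot)-2P(y_2,\cdot)$$
is constant on $X$. The set $X$ is forward invariant under each field $-\nabla_\xi P(y_j,\cdot)$. Hence, on $X$, the vector $\nabla Q$ is orthogonal to these three fields, and so to itself. It follows that $\nabla_\xi P$ is affine in $y$:
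$$\nabla_\xi P(y,\xi)=\nabla_\xi P(0,\xi)-G_1(\xi)y,\qquad \xi\in X.$$

For $\xi,\xi'\in X$, the quantity
$$P(y,\xi')-P(y,\xi)-\nabla_\xi P(y,\xi)^\top(\xi'-\xi)$$
is nonnegative and affine in $y$. Its slope must vanish, so
$$h(\xi')-h(\xi)=G_1(\xi)^\top(\xi'-\xi).$$
Taking $\xi=0$ gives $h(\xi')=G_1(0)^\top\xi'$ on $X$. Substituting back shows that the columns of $G_1(\xi)-G_1(0)$ are orthogonal to $\operatorname{span}X$. They also lie in $\operatorname{span}X$, being linear combinations of velocities of curves in $X$. Hence $G_1$ is constant, and
$$\dot\xi=-\nabla_\xi P(0,\xi)+G_1y,\qquad G_1^\top\xi=-A_{12}z.$$

By density of the piecewise continuous inputs, $(\frac12|\xi|^2,P(0,\cdot),G_1)$ realizes the relaxation system $(A_{22},-A_{21})$. This system is controllable and of lower order. By induction, $\xi=J_1z$ for an isometry $J_1$, and we take $J=\operatorname{diag}(I,J_1)$.

**Quadratic $P$.** Choose coordinates in which $P=\frac12|v|^2$, so that $\dot q=-\nabla E(q)+Gu$. Put $\tilde x:=A^{-1/2}x$ and $\tilde B:=A^{-1/2}B$. Lemma 1 gives $G^\top G=\tilde B^\top\tilde B$, so
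$$\tfrac{d}{dt}G^\top q=-y+\tilde B^\top\tilde Bu=\tfrac{d}{dt}\tilde B^\top\tilde x.$$
The circuit $(\frac12|q|^2,E,G)$ therefore realizes $(A,\tilde B)$. By the first case, $q=J\tilde x$, and differentiation at $t=0$ gives $G=J\tilde B$. Then $v=Gu-\dot q=JA\tilde x$, so
$$\dot E=u^\top y-|v|^2=u^\top y-2p(x)=\dot V.$$

**The case $n=m$.** Here $B=I$. Applying Lemma 1, 2) at the origin shows that $v:=\nabla E(Gx)$ satisfies $G^\top v=x$ and $P(v)=p(x)$ for every $x$. The first identity gives $E(Gx)=V(x)$. The second, with Lemma 1, 1), gives
$$P(v)+P^*(GAx)=v^\top GAx,$$
so $\nabla P(v)=GAx$. Hence $q=Gx$ solves (5). ∎

When both element types are nonlinear, a weaker statement holds for systems of controllability index at most two.

**Theorem 2.** Suppose that $\operatorname{rank}(B\ \ AB)=n$. In every realization of (1), the quantity $2E(q)-V(x)$ is nonnegative and has derivative at most $u^\top y$. Moreover,
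$$\tfrac12\big(V(x(t))+S_a(x(t))\big)\leq E(q(t))\leq\tfrac12\big(V(x(t))+W(t)\big). \tag{9}$$

*Proof.* On $\mathcal R$, Fenchel's inequality and Lemma 1, 1) give
$$P(v)\geq\bar u^\top B^\top x-P^*(G\bar u)=p(x)-p(x-A^{-1}B\bar u).$$
By Lemma 1, 2), it follows that, for all $\alpha$ and $\bar u$,
$$P(v)-p(x)\geq-p(x+B\alpha-A^{-1}B\bar u).$$
The rank condition allows us to make the right hand side zero, so $P(v)\geq p(x)$.

By (3) and (6), $F:=2E-V$ then satisfies $\dot F\leq u^\top y$. Continue any input by zero. Then $F$ is nonincreasing and $F\geq-V\to0$, so $F\geq0$ at all times. Integrating $\dot F\leq u^\top y$ over the past gives $F\leq W$. Integrating over an arbitrary future gives $F\geq S_a$. ∎

## IV. Realizations with other storages

We begin with an example of how energy can be hidden from the port. Its behaviour is nonlinear, but it uses only two-terminal elements.

**Example 1.** A port with voltage $y$ charges a unit capacitor through a diode carrying the current $\exp(y-q)-1$. The capacitor leaks through a resistor carrying $\exp(q)-1$. Thus $\dot q=\exp(y-q)-\exp(q)$, and the energy is $\frac12q^2$.

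Now connect two branches of this form in parallel, with diode currents $\frac12(\exp(y-v_k)-1)$, $k=1,2$. Put $\alpha_{1,2}(s):=\frac12\pm\frac14\tanh s$. Specify the charge, capacitor voltage and leakage current of branch $k$ parametrically by
$$q_k=\int_0^s\alpha_k,\qquad v_k=s-\log(2\alpha_k(s)),\qquad i_k=\alpha_k(s)\exp(s)-\tfrac12.$$
These vanish at $s=0$, and are strictly increasing because $|\alpha_k'|<\alpha_k$. Both branch equations are solved by $s=q(t)$, and the two diode currents sum to $\exp(y-q)-1$. Started from rest, the two circuits are therefore indistinguishable at the port. The second, however, stores
$$\tfrac12q^2-\int_0^q\sum_k\alpha_k\log(2\alpha_k)\,ds,$$
and the integrand is positive for $s\neq0$.

With multiport elements, the same can happen while the port behaviour is exactly linear.

**Theorem 3.** Let $S$ be a storage function of (1), let $\Omega\subset\mathbb R^n$ be compact and let $\varepsilon>0$. There is a realization with $N=n+1$ such that, for every input,
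$$\big|E(q(t))-\tfrac12(V+S)(x(t))\big|\leq\varepsilon\quad\text{whenever }x(t)\in\Omega.$$

Only the energy is approximated here. The port behaviour is exact for all inputs.

The factor one half has a physical explanation. The power absorbed by a resistor is the sum of its co-content $P$ and its content $P^*$, and these are equal for a linear resistor. By (6), the co-content is always lost. We show that the content can be diverted into an extra capacitor.

We first prescribe the charges and voltages along trajectories, and then extend the element laws to the whole space. Section V will need one extra state variable, so we work with a system
$$\dot a=f(a)+\bar Bu,\qquad a(0)=0, \tag{10}$$
which is either (1), with $a=x$, or (1) together with a scalar equation $\dot e=g(x,e)$, with $a=(x,e)$. Here $g$ is smooth and Lipschitz, and $g(0)=0$. For a function $F$ of the state, write $L_fF$ for its derivative along $f$, and $\Delta F:=F(a)-F(b)$.

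**Definition 2.** A kernel $K(a,b)$ is *admissible of rank $d$* if
$$K(a,b)=\Delta k-\rho(b)^\top\Delta\varphi,$$
where $k$, $\varphi$ and $\rho$ are smooth and vanish at $0$, the maps $\varphi$ and $\rho$ are Lipschitz with values in $\mathbb R^d$, and $\varphi$ does not depend on $y$.

A *model* consists of an admissible kernel $K$ and a smooth function $\mathsf P$, with $\mathsf P(0)=0$, such that
$$D(a,b):=\tfrac12|\Delta x|^2+K(a,b),\qquad R(a,b):=-\Delta\mathsf P-f(a)^\top\nabla_aD(a,b) \tag{11}$$
are both at least $c|\Delta a|^2$ for all $a,b$.

The condition on $R$ is an evolution variational inequality for the cost $D$, of the kind studied for gradient flows in [12]. The *linear model* is $a=x$, $K=0$, $\mathsf P=p$. It has $R=p(\Delta x)$.

**Proposition 1.** A model of rank $d$ gives a realization of (1) with $N=n+d$ and $E(q(t))=D(a(t),0)$.

*Proof.* Put $\mathsf E:=V+k=D(\cdot,0)$ and
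$$\mathsf q:=(x,\varphi),\qquad \mathsf v:=(x,\rho),\qquad \mathsf i:=-L_f\mathsf q.$$
Since $D$ attains its minimum on the diagonal, $\nabla_aD$ vanishes there, which gives $L_f\mathsf E=-\mathsf v^\top\mathsf i$. Hence
$$\begin{aligned}
D(a,b)&=\mathsf E(a)-\mathsf E(b)-\mathsf v(b)^\top(\mathsf q(a)-\mathsf q(b)),\\
R(a,b)&=\mathsf P(b)-\mathsf P(a)-\mathsf i(a)^\top(\mathsf v(b)-\mathsf v(a)).
\end{aligned} \tag{12}$$
The maps $\mathsf q$ and $\mathsf v$ are Lipschitz, and $|\mathsf i(a)|\leq C|a|$. Lemma 5 in the Appendix, applied twice, gives smooth, strongly convex $E$ and $P$ with
$$E\circ\mathsf q=\mathsf E,\quad \nabla E\circ\mathsf q=\mathsf v,\quad P\circ\mathsf v=\mathsf P,\quad \nabla P\circ\mathsf v=\mathsf i.$$
Both functions vanish at the origin, as do their gradients.

Let $G:=(B^\top\ \ 0)^\top$. As $\varphi$ does not depend on $y$, we have $\frac{d}{dt}\mathsf q(a)=-\mathsf i(a)+Gu$ along (10). So $\mathsf q(a(t))$ is the solution of (5), and its output is $G^\top\mathsf v=B^\top x$. ∎

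The next lemma adds the extra capacitor.

**Lemma 2.** Given a model of rank $d$, let $\delta_0(a)$ be smooth and independent of $y$, with $\delta_0(0)=0$ and
$$\delta_0\geq-D(\cdot,0),\qquad L_f\delta_0\leq R(\cdot,0). \tag{13}$$
Then there are models of rank $d+1$ whose energies converge to $D(\cdot,0)+\delta_0$, uniformly on compact sets.

*Proof.* We first truncate $\delta_0$. Fix a small $\sigma>0$. Let $\theta:\mathbb R\to\mathbb R$ be smooth, bounded and zero near $0$, with $0\leq\theta'\leq1-2\sigma$. Let $\hat a$ denote the components of $a$ other than $y$. Let $\beta$ be a smooth, compactly supported function with values in $[0,1]$, equal to $1$ on the unit ball. Define
$$\delta:=\beta(\hat a/\ell)\,\theta(\delta_0).$$
This function is Lipschitz, independent of $y$, and zero on a ball $|a|\leq r_0$.

The term of $L_f\delta$ containing $\nabla\beta$ is at most $C|a|/\ell$, and vanishes for $|a|<\ell$. For large $\ell$, it is therefore at most $\sigma R(a,0)$. By (13),
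$$\delta\geq-(1-\sigma)D(\cdot,0),\qquad L_f\delta\leq(1-\sigma)R(\cdot,0). \tag{14}$$
Choosing $\sigma$, $\theta$ and $\ell$ in that order, we can make $\delta$ as close to $\delta_0$ as we wish on a given compact set.

Now let $\chi$ be a smooth function with values in $[0,1]$ and $\chi(0)=1$, supported in $|a|\leq r_1$, where $r_1<\min(r_0,1)$. Add a capacitor with charge $\delta$ and voltage $1-\chi$. That is, add to $K$ the admissible kernel
$$\Delta\delta-(1-\chi(b))\Delta\delta=\chi(b)\delta(a),$$
and leave $\mathsf P$ unchanged. The functions (11) become
$$\tilde D=D+\chi(b)\delta(a),\qquad \tilde R=R-\chi(b)L_f\delta(a).$$
They differ from $D$ and $R$ only where $|b|\leq r_1$ and $|a|\geq r_0$. In that region, (12) gives
$$|D(a,b)-D(a,0)|+|R(a,b)-R(a,0)|\leq Cr_1(1+|a|),$$
with $C$ independent of $r_1$. By (14), both $\tilde D$ and $\tilde R$ are at least $\sigma c|a|^2-Cr_1(1+|a|)$ there. For small $r_1$, this is at least $\frac12\sigma c|a|^2\geq\frac18\sigma c|\Delta a|^2$. We thus have a model, and its energy is $\tilde D(\cdot,0)=D(\cdot,0)+\delta$. ∎

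*Proof of Theorem 3.* Take the linear model and $\delta_0:=\frac12(S-V)$. By (4), $\delta_0$ is independent of $y$, and
$$L_f\delta_0=p-\tfrac12x^\top A\nabla S\leq p=R(\cdot,0).$$
Also $\delta_0\geq-V$. The result follows from Lemma 2 and Proposition 1. ∎

## V. The range of the stored energy

Theorem 1 settles the case $n=m$, so we now assume $n>m$. For an input $u$ on $[0,T]$, let $\mathcal E(u)$ be the closure of the set of energies $E(q(T))$, taken over all realizations of (1).

We call $u$ *regular* if $w(x(t))\neq0$ for almost every $t\in[0,T]$, meaning that the internal state $z$ is almost never at rest. Controllability gives $A_{21}\neq0$. Every polynomial input with $A_{21}u(0)\neq0$ is regular, since $w(x(t))$ is then analytic with nonzero derivative at $0$. Regular inputs are therefore dense in $L_2$.

**Theorem 4.** Let $n>m$. For every regular input,
$$\mathcal E(u)\supseteq\left[\tfrac12(V+S_a),\ \tfrac12(V+W)\right], \tag{15}$$
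where all quantities are evaluated at time $T$. Equality holds for every regular input if and only if $\operatorname{rank}(B\ \ AB)=n$.

The proof uses two lemmas. The upper endpoint in (15) is not a function of $x$, so reaching it requires an extra state which accumulates the content without affecting the ports. The first lemma constructs this state.

**Lemma 3.** Suppose that a model $(K_0,\mathsf P)$, with $a=x$, has energy $V$. Then, for every regular input,
$$\mathcal E(u)\supseteq\Big[V(x(T)),\ W(T)-\int_0^T\mathsf P(x)\,dt\Big].$$

*Proof.* Put $r(x):=R(x,0)=2p(x)-\mathsf P(x)\geq0$. Fix $\lambda>0$ and a smooth function $\mu_0$, compactly supported in $\{w\neq0\}$, with $0\leq\mu_0\leq r$. Let $\beta:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. For $\ell\geq\max\mu_0/\lambda$, define
$$\dot e=g:=-\lambda e+\mu,\qquad \mu(x,e):=\mu_0(x)\beta(e/\ell).$$
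Starting from rest, $e$ stays in $[0,\ell]$, so
$$e(T)=\int_0^T\exp(-\lambda(T-t))\,\mu_0(x(t))\,dt. \tag{16}$$

We construct a model on $a=(x,e)$. Let $\zeta(z)$ be smooth and compactly supported, and equal to $z$ on an open ball about $0$ containing the projection of $\operatorname{supp}\mu_0$. Let $\gamma(e)$ be smooth, equal to $e$ on $[-3\ell,3\ell]$, with $\gamma'$ compactly supported and $0\leq\gamma'\leq1$. Define
$$\omega:=\frac{\mu w}{|w|^2},\qquad \kappa:=\frac{\mu g}{|w|^2}.$$
These are smooth, compactly supported, and zero near the origin. Set
$$K_1:=\tfrac12(\Delta e)^2-\Delta\gamma\;\omega(b)^\top\Delta\zeta+\tfrac12\kappa(b)|\Delta\zeta|^2.$$
Expanding the products shows that $K_1$ is admissible, with $k=\frac12e^2$ and $\varphi=(e,\gamma,\zeta,\gamma\zeta,|\zeta|^2)$. By Young's inequality,
$$K_1\geq\tfrac14(\Delta e)^2-C|\Delta x|^2. \tag{17}$$

Next,
$$f(a)^\top\nabla_aK_1=g(a)\Delta e-L_f\gamma(a)\,\omega(b)^\top\Delta\zeta-\Delta\gamma\,\omega(b)^\top L_f\zeta(a)+\kappa(b)L_f\zeta(a)^\top\Delta\zeta.$$
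The last three terms vanish unless $b$ lies in the compact set $\operatorname{supp}\mu$. For such $b$,
$$|L_f\zeta(a)-w(b)|\leq C|\Delta x|,\qquad |L_f\gamma(a)-g(b)|\leq C|\Delta a|.$$
We may therefore replace $L_f\zeta(a)$ by $w(b)$ and $L_f\gamma(a)$ by $g(b)$, with an error of at most $C|\Delta x||\Delta a|$. The second and fourth terms then cancel, and the third becomes $-\mu(b)\Delta\gamma$. Hence
$$\begin{aligned}
R_1&:=-\tfrac\lambda2\Delta(e^2)-f(a)^\top\nabla_aK_1\\
&=\tfrac\lambda2(\Delta e)^2-\Delta\mu\,\Delta e+\mu(b)(\Delta\gamma-\Delta e)+O(|\Delta x||\Delta a|).
\end{aligned}$$

We have $|\Delta\mu|\leq C_0(|\Delta x|+|\Delta e|/\ell)$, with $C_0$ independent of $\ell$. If $\mu(b)\neq0$, then $\Delta\gamma=\Delta e$ unless $|\Delta e|\geq\ell$, so $|\Delta\gamma-\Delta e|\leq(\Delta e)^2/\ell$. Fixing $\ell$ large and then applying Young's inequality gives
$$R_1\geq\tfrac\lambda8(\Delta e)^2-C|\Delta x|^2. \tag{18}$$

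By (17) and (18), the pair $(K_0+\eta K_1,\ \mathsf P+\frac12\eta\lambda e^2)$ is a model for all small $\eta>0$. It satisfies
$$D(a,0)=V+\tfrac12\eta e^2,\qquad R(a,0)=r+\tfrac12\eta\lambda e^2-\eta e\mu\geq(1-2\ell\eta)r.$$

Fix $s\in[0,1)$, and take $\eta$ so small that $2\ell\eta\leq1-s$. Let $\delta_0(e)$ be a smooth uniform approximation of $s\max(e,0)$, which vanishes for $e\leq0$ and satisfies $0\leq\delta_0'\leq s$. Then $\delta_0\geq0$ and $L_f\delta_0\leq s\mu\leq R(a,0)$. Apply Lemma 2 and Proposition 1, and let $\eta$ and the approximation errors tend to zero. This gives
$$V(x(T))+s\,e(T)\in\mathcal E(u).$$

Finally, let $\lambda\to0$, and let $\mu_0$ increase to $r$ on $\{w\neq0\}$. As $u$ is regular, (16) tends to $\int_0^T r(x)\,dt$. By (3), this equals $W(T)-V(x(T))-\int_0^T\mathsf P(x)\,dt$. ∎

The second lemma shows that, when the rank condition fails, the co-content can itself be lowered.

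**Lemma 4.** Let $Z:=\{z: A_{22}z\in\operatorname{im}A_{21}\}$, and let $\pi(z)$ be smooth, with compact support disjoint from $Z$. For all small $\eta>0$, there is a model with $a=x$, energy $V$ and $\mathsf P=p+\eta\pi$.

*Proof.* For $z\in\operatorname{supp}\pi$, we have $|w|\geq c$, uniformly in $y$. The symmetric matrix function
$$M:=-\frac{\nabla\pi\,w^\top+w\nabla\pi^\top}{|w|^2}+\frac{(w^\top\nabla\pi)\,ww^\top}{|w|^4},$$
extended by zero, is therefore smooth and Lipschitz. It satisfies
$$Mw=-\nabla\pi,\qquad (1+|w|)\|M\|\leq C,\qquad M(0)=0.$$

Let $\zeta(z)$ be smooth and compactly supported, and equal to $z$ on an open ball about $0$ containing $\operatorname{supp}\pi$. The kernel $K:=\frac12\Delta\zeta^\top M(b)\Delta\zeta$ is admissible, with $k=0$ and $\varphi=(\zeta,\zeta\zeta^\top)$, and $|K|\leq C|\Delta x|^2$. Wherever $M(b)\neq0$,
$$|L_f\zeta(a)-w(b)|\leq C(1+|w(b)|)|\Delta x|,\qquad |\Delta\zeta-\Delta z|\leq C|\Delta z|^2.$$
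Consequently, uniformly in $a$ and $b$,
$$-\Delta\pi-f(a)^\top\nabla_aK=-\Delta\pi+\nabla\pi(b)^\top\Delta z+O(|\Delta x|^2)=O(|\Delta x|^2).$$
For small $\eta$, adding $(\eta K,\eta\pi)$ to the linear model thus preserves both inequalities of Definition 2. ∎

*Proof of Theorem 4.* Theorem 3, applied to the storage functions $(1-s)V+sS_a$ with $s\in[0,1]$, gives $[\frac12(V+S_a),V]\subseteq\mathcal E(u)$. Lemma 3, applied to the linear model, gives $[V,\frac12(V+W)]\subseteq\mathcal E(u)$. This proves (15). Under the rank condition, equality follows from Theorem 2.

If the rank condition fails, then $A_{21}$ is not surjective, so $Z$ is a proper subspace. By controllability and density, some regular input has $z(T)\notin Z$. Choose $\pi\leq0$ in Lemma 4, with $\pi(z(T))<0$. By Lemma 3, $\mathcal E(u)$ contains
$$\tfrac12(V+W)-\eta\int_0^T\pi(z)\,dt>\tfrac12(V+W).\qquad ∎$$

**Example 2.** Consider a ladder with a unit capacitor and a unit resistor across the port, and a second unit resistor leading to a second unit capacitor. Then
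$$A=\begin{pmatrix}2&-1\\-1&1\end{pmatrix},\qquad B=\begin{pmatrix}1\\0\end{pmatrix}.$$
By (4), the quadratic storage functions are $\frac12(y^2+kz^2)$ with $|k-3|\leq2\sqrt2$.

At an instant when the port voltage is zero, passivity guarantees a stored energy of at least $(3-2\sqrt2)V\approx0.17V$. Theorem 2 raises this to $(2-\sqrt2)V\approx0.59V$ for nonlinear RC circuits. By Theorem 3, circuits with three states come arbitrarily close to every value between $(2-\sqrt2)V$ and $(2+\sqrt2)V\approx3.41V$. Each of them has exactly the impedance of the ladder, at all signal amplitudes.

## VI. Conclusions

The potential of the Hankel operator is the physical energy of every RC realization of a relaxation system in which one element type is linear. When both types may be nonlinear, the ports determine the energy only if $n=m$. For $n>m$ and regular inputs, at least half of the interval allowed by passivity is filled, and exactly half if the controllability index is two.

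Two questions remain open. For larger controllability index, we have shown that the range can exceed the interval in (15), but have not found its endpoints. Also, our exactly linear realizations use multiport elements with no global upper bound on their slopes. We do not know whether two-terminal or slope-restricted elements give the same range.

## Appendix

Smooth convex extension results of the following kind are known; see, for example, [13], [14]. We prove the version needed above. The smoothing step is Richberg's gluing argument [15].

**Lemma 5.** Let $F:\mathbb R^d\to\mathbb R$ and $\xi,\nu:\mathbb R^d\to\mathbb R^N$ be smooth, with $\xi$ Lipschitz and $|\nu(a)|\leq C(1+|a|)$. Suppose that, for all $a,b$,
$$F(a)-F(b)-\nu(b)^\top(\xi(a)-\xi(b))\geq c|a-b|^2. \tag{19}$$
Then there is a smooth, strongly convex $\Phi:\mathbb R^N\to\mathbb R$ with $\Phi\circ\xi=F$ and $\nabla\Phi\circ\xi=\nu$.

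*Proof.* Adding (19) at $(a,0)$ and at $(0,a)$ gives
$$(\nu(a)-\nu(0))^\top(\xi(a)-\xi(0))\geq2c|a|^2.$$
Hence $\xi$ is proper, and its image $\mathcal M$ is closed.

Choose $\kappa>0$ with $\kappa|\xi(a)-\xi(b)|^2\leq\frac c2|a-b|^2$, and define
$$\Lambda(s,b):=F(b)+\nu(b)^\top(s-\xi(b))+\kappa|s-\xi(b)|^2,\qquad \Phi_0(s):=\sup_b\Lambda(s,b).$$
For each fixed $a$, we have $\Lambda(\xi(a),a)=F(a)$ and
$$\Lambda(s,b)\leq F(a)-\tfrac c2|a-b|^2+C_a|s-\xi(a)|(1+|s|+|b|).$$
The supremum is therefore finite and attained, and all maximizers tend to $a$ as $s\to\xi(a)$. Moreover, $\nabla_b^2\Lambda(\xi(a),a)\preceq-cI$. By the implicit function theorem, the maximizer is unique and smooth in $s$ near $\xi(a)$. So $\Phi_0$ is smooth on an open set $U\supset\mathcal M$, and has the required values and gradients on $\mathcal M$. The function $\Phi_0-\kappa|s|^2$ is convex, being a supremum of affine functions.

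It remains to smooth $\Phi_0$ outside $U$. Cover $\mathbb R^N\setminus U$ by open balls $O_j$, $j\geq1$, whose doubles $2O_j$ form a locally finite family and have closures disjoint from $\mathcal M$. Let $\beta_j$ be smooth, compactly supported in $2O_j$, and equal to $1$ on $O_j$. Define
$$m_\tau(s_1,s_2):=\tfrac12\big(s_1+s_2+\psi_\tau(s_1-s_2)\big),$$
where $\psi_\tau$ is smooth, convex, and equal to the absolute value outside $(-\tau,\tau)$. This smoothed maximum is convex, is nondecreasing in each argument, and commutes with adding the same quantity to both arguments. It therefore preserves a common modulus of strong convexity.

Given $\Phi_{j-1}$, let $\tilde\Phi$ be a mollification within $\tau$ of it on $2O_j$. Set
$$\Phi_j:=m_\tau\big(\Phi_{j-1},\ \tilde\Phi+2\tau(2\beta_j-1)\big)\quad\text{on }2O_j,$$
and $\Phi_j:=\Phi_{j-1}$ elsewhere. The two definitions agree where $\beta_j=0$. On $O_j$, the function $\Phi_j$ equals the second argument and is smooth. It is also smooth wherever $\Phi_{j-1}$ is smooth.

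Mollification preserves strong convexity, so for small $\tau$, step $j$ lowers the constant $\kappa$ by at most $2^{-j-1}\kappa$. By local finiteness, the sequence $\Phi_j$ is eventually constant on each compact set. Its limit is smooth, strongly convex, and equal to $\Phi_0$ near $\mathcal M$. ∎
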